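# Synthetic control when the interference moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust regression permits synthetic control with a contaminated donor pool when the time-averaged interference effects are sparse. Interference that travels can violate this condition: few donors are affected at any date, yet none is spared throughout. We consider $n$ post-intervention dates divided into $K$ unknown episodes, in each of which an unknown set of at most $s$ of the $N$ donors is affected. Neither the effects nor the latent factors need be smooth. With Gaussian errors and a sufficiently long pre-intervention period, the minimax error for the average direct effect is of order
$$
\frac1{\sqrt n}\left\{1+\frac sN\sqrt{\frac{K}{\log(NK)}}\right\}.
$$
This holds for fixed $N$ up to the boundary of identification, and uniformly in $N$ when $s/N$ is below a constant. A fixed donor pool therefore yields consistency even if the affected set changes at every date, and the rate is attainable without knowing $K$. For a growing pool with $s=o(N)$, oracle inference is possible if and only if $s\sqrt K=o(N\sqrt{\log N})$. Under moment conditions alone, the sharp fixed-$N$ rate is $\sqrt{K/n}$.

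## 1 Introduction

The synthetic control method (Abadie et al., 2010) imputes the untreated outcome of a treated unit from a pool of donors. When the intervention also reaches the donors, one may model the spillovers (Cao and Dowd, 2019), or restrict them and settle for partial identification (Wei, 2026). He, Li, Shi and Miao (2024) treat the affected donors as outliers. They estimate factor loadings before the intervention, average the later outcomes over time, and regress the averages robustly on the loadings. With a fixed number of units, a majority of unaffected controls gives root-$n$ estimation. With many units and a long pre-intervention period, asymptotic normality holds when $o(N/\sqrt n)$ units have large average effects and the remaining average effects have $\ell_1$ norm $o(N/\sqrt n)$.

These conditions concern time averages. In their study of air pollution in Beijing, however, the proposed carrier of interference is the wind, and a change of wind changes the affected stations. Displaced crime and diverted trade can move in the same way. This raises a question: *must the valid controls be the same controls at every date, and what does it cost if they are not?* The supplement of He et al. allows date-specific valid sets. Its fixed-$N$ result requires the mean outcomes to follow a consistently estimable trend, and its large-$N$ result gives consistency without a rate.

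Two other literatures come close. For one Gaussian sample of size $N$ with $s$ shifted means, Kotekal and Gao (2024) obtain the minimax rate for the common mean by Fourier methods. It is $(s/N)\{\log(es^2/N)\}^{-1/2}$ when $\sqrt N<s\le N/4$. Applied date by date, this gives an error bound that does not decrease with $n$. In distributed optimization, Karimireddy et al. (2021) show that memoryless robust aggregation can fail to converge. Dorfman et al. (2024) use multilevel Monte Carlo to tolerate a sublinear number of changes in the identity of the faulty workers. These results do not determine how well the average of an arbitrary time-varying signal can be estimated.

In this paper, we determine that minimax error in two regimes. When $N$ is fixed, the rate is $\{K/(n\log eK)\}^{1/2}$. A bounded number of moves at unknown dates costs only a constant factor, and a move at every date still allows the rate $(\log n)^{-1/2}$. When $N$ diverges, the cost of movement is multiplied by $s/N$. Oracle inference then survives $s=o\{N(\log N/n)^{1/2}\}$ arbitrarily large effects that relocate at every date, and this order is sharp.

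Our estimators run robust regressions on long time intervals and add thresholded corrections from successively shorter ones. The construction borrows multilevel telescoping (Giles, 2015), deconvoluting kernels (Stefanski and Carroll, 1990), and the interval comparisons of Lepski (1990). Logarithmic gains from bias correction are familiar for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Collier et al., 2020). The observation that connects these tools to our problem is that movement creates at most $K$ nonzero corrections at each time scale. Like that of Kotekal and Gao, our lower bound matches Fourier transforms near the origin. It needs different priors, because sparsity must hold in all $K$ episodes at once, even when $s=1$.

Section 2 introduces the model. Sections 3 and 4 treat fixed and large $N$. Section 5 gives the lower bound and its consequences for inference, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

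We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^p}=(E\|X\|^p)^{1/p}$. Positive constants $c,C$ may change between lines. They depend only on the quantities $r$ and $C_0$ below, and in fixed-$N$ statements also on $N$.

## 2 Factor model for synthetic control with moving interference

Unit $0$ is treated and units $1,\dots,N$ are donors, with $N\ge3$. At the post-intervention dates $t=1,\dots,n$ we observe
$$
Y_{it}=\beta_{it}+\lambda_i^\top f_t+\varepsilon_{it},\qquad 0\le i\le N.
$$
The effects $\beta_{it}$ and the factors $f_t\in\mathbb R^r$ are fixed and unknown. Let $\mathbf Y_t,\boldsymbol\beta_t\in\mathbb R^N$ and $\Lambda\in\mathbb R^{N\times r}$ collect the donors' outcomes, effects and loadings. The estimand is the average direct effect $\bar\beta=n^{-1}\sum_t\beta_{0t}$. We define $\bar Y_0$ and $\bar\varepsilon_0$ in the same way. Throughout, $r$ and a constant $C_0\ge1$ are known.

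**Assumption 1 (Factor model).** (i) $\|f_t\|\le C_0$, $\|\lambda_i\|\le C_0$, $\|\lambda_0\|\ge C_0^{-1}$, and $N^{-1}\Lambda^\top\Lambda\succeq C_0^{-1}I_r$. (ii) The errors are independent, with $\varepsilon_{it}\sim\mathcal N(0,\sigma_i^2)$ and $C_0^{-1}\le\sigma_i\le C_0$.

**Assumption 2 (Moving interference).** The dates can be partitioned into at most $K$ intervals, called episodes. Each episode has an interference set of at most $s$ donors, outside which $\boldsymbol\beta_t$ vanishes during that episode. Here $1\le s\le N$ and $1\le K\le n$.

**Assumption 3 (First stage).** We are given $\hat\lambda_i$ and $\hat\sigma_i$ that obey the bounds in Assumption 1 and satisfy
$$
\delta:=\max_i\|\hat\lambda_i-\lambda_i\|\le C_0n^{-1/2},\qquad \max_i|\hat\sigma_i^2-\sigma_i^2|\le C_0/\log(Nn).
$$

Assumption 2 leaves the episodes and their interference sets unknown. The nonzero effects may be arbitrarily large or small and may vary freely within an episode. The case $K=1$ is a fixed valid set, while $K=n$ imposes only sparsity at each date.

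Assumption 3 describes factor analysis on $T_0$ pre-intervention dates, up to an immaterial rotation. We condition on those data and treat the estimates as fixed. Under the regularity conditions of He et al., the estimation errors are $O_p\{(\log N/T_0)^{1/2}\}$. The assumption thus corresponds to $T_0\gtrsim n$ for fixed $N$, and to $T_0\gtrsim(n+\log^2N)\log N$ in general.

The *minimax error* $\mathcal R$ is the infimum of those $x$ for which some estimator, possibly randomized, satisfies $P(|\hat\beta-\bar\beta|>x)\le0.05$ for all admissible factors and effects. It is the half-length of the shortest uniformly valid fixed-length 95% confidence interval.

The two obvious orders of averaging and robust regression both fail for fixed $N$. Take $r=1$ and $\lambda_i=1$.

- *Averaging first.* Let each donor in turn receive the effect $b$ for $n/N$ dates, so that $s=1$ and $K=N$. Every donor has average effect $b/N$. The averaged data look like a clean donor pool with a shifted factor, so no method based only on those averages is uniformly consistent.
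- *Regressing first.* Apply at each date a fixed Lipschitz rule $g$ with $g(y+x\mathbf 1)=g(y)+x$, such as the median. Its bias $Eg(\boldsymbol\beta_t+\boldsymbol\varepsilon_t)$ is a smooth function of $\boldsymbol\beta_t$ whose partial derivatives sum to one. It cannot vanish on every coordinate axis. Some constant effect on one donor therefore produces a bias that averaging never removes.

For an interval $I$, put $\Theta_I=\sum_{t\in I}\hat\lambda_0^\top f_t$, and let $\Theta$ be the sum over all dates. Our estimators have the form $\hat\beta=\bar Y_0-\hat\Theta/n$, so that
$$
\hat\beta-\bar\beta=\bar\varepsilon_0-(\hat\Theta-\Theta)/n+O(\delta), \tag{1}
$$
with a nonrandom remainder. Replacing unit $0$ by donor $i$ gives the same upper bounds for the average interference effect $n^{-1}\sum_t\beta_{it}$.

## 3 Methodology for the fixed-$N$ setting

### 3.1 Identification

**Assumption 4 (Majority at each date).** We have $2s\le N-r$, and every submatrix formed from $N-2s$ rows of $\Lambda$, or of $\hat\Lambda$, has smallest singular value at least $C_0^{-1}$.

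This is the classical condition for correcting $s$ errors (Candès and Tao, 2005). Suppose any $r$ of the $N+1$ loadings are linearly independent. Then the condition on $\Lambda$ reduces to $2s\le N-r$, and it is necessary. Indeed, if it fails, some $u$ has $\lambda_0^\top u\ne0$ while $\Lambda u$ is a difference of two $s$-sparse vectors.

Define a variant of least trimmed squares by McShane's (1934) extension formula:
$$
D(y)=\inf_{f\in\mathbb R^r,\ |S|\le s}\left\{\hat\lambda_0^\top f+C_0^2\|(y-\hat\Lambda f)_{S^c}\|\right\}.
$$
Lemma S.3 shows that $D$ is Lipschitz and has the exact fit property: $D(\hat\Lambda f+b)=\hat\lambda_0^\top f$ for every $s$-sparse $b$.

Next, divide the dates into $K$ consecutive intervals whose lengths differ by at most one. These are the *roots*, which form generation $0$. Recursively split every interval $I$ with at least two dates into children $I'$ and $I''$ whose lengths differ by at most one. Generation $j$ has at most $K2^j$ intervals, each of length at most
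$$
\ell_j=2n/(K2^j).
$$
Let $\boldsymbol\mu_I=\sum_{t\in I}(\hat\Lambda f_t+\boldsymbol\beta_t)$ and $\Delta_I=D(\boldsymbol\mu_{I'})+D(\boldsymbol\mu_{I''})-D(\boldsymbol\mu_I)$. Exact fit at single dates and telescoping give
$$
\Theta=\sum_{I\text{ root}}D(\boldsymbol\mu_I)+\sum_{I:\,|I|\ge2}\Delta_I. \tag{2}
$$
If $I$ lies within one episode, exact fit gives $\Delta_I=0$. Each generation therefore has fewer than $K$ nonzero corrections. We can threshold the corrections without locating the episodes.

### 3.2 Estimation

For a sufficiently small constant $c_*\in(0,1]$, set
$$
\tau^2=c_*\min\{K,\log(NK)\},\qquad h_j=\sqrt{\ell_j}/\tau,\qquad a_j=2^{j/4}h_j,
$$
and let $\eta_j(x)=\operatorname{sgn}(x)(|x|-a_j)_+$.

Substituting noisy sums into (2) creates a bias of the order of the noise, which we reduce by deconvolution. Lemma S.1 constructs a density $\kappa$ whose Fourier transform $\mathcal F\kappa$ is supported in $[-1,1]$. Let $\kappa_z$ have Fourier transform $\mathcal F\kappa(\xi)e^{z\xi^2/2}$. Consider a Lipschitz function $F$ of independent Gaussian observations $X_1,\dots,X_d$, with working variances $\hat v_p$ and assigned scales $\gamma_p>0$. Its *corrected version* is
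$$
F^\sharp=\int F(X_1+\gamma_1u_1,\dots,X_d+\gamma_du_d)\prod_{p=1}^d\kappa_{\hat v_p/\gamma_p^2}(u_p)\,du. \tag{3}
$$
In expectation, this replaces the noise in $X_p$ by noise of size $\gamma_p$, at the cost of a larger variance. Working variances are always obtained by substituting $\hat\sigma_i$ for $\sigma_i$.

Writing $\mathbf Y_I=\sum_{t\in I}\mathbf Y_t$, the procedure is as follows.

- **Step 1.** Form $D$ from the first-stage loadings.
- **Step 2.** For each root $I$, compute $\{D(\mathbf Y_I)\}^\sharp$ with all scales equal to $h_0$.
- **Step 3.** For each split interval $I$ of generation $j$, compute
$$\big[\eta_j\{D(\mathbf Y_{I'})+D(\mathbf Y_{I''})-D(\mathbf Y_{I'}+\mathbf Y_{I''})\}\big]^\sharp,$$
viewed as a function of $(\mathbf Y_{I'},\mathbf Y_{I''})$ with all scales equal to $h_j$.
- **Step 4.** Let $\hat\Theta$ be the sum of these quantities, and set $\hat\beta_K=\bar Y_0-\hat\Theta/n$.

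**Theorem 1.** *Suppose Assumptions 1–4 hold with $N$ fixed, and let $\rho_K=\{K/(n\log eK)\}^{1/2}$.*

*(i) We have $|E\hat\beta_K-\bar\beta|\le C\rho_K$ and $\operatorname{Var}(\hat\beta_K)\le C\sqrt K/n$. In particular, $E(\hat\beta_K-\bar\beta)^2\le C\rho_K^2$.*

*(ii) For each $\alpha\in(0,1)$, one estimator $\hat\beta$ that does not depend on $K$ satisfies $P(|\hat\beta-\bar\beta|>C\alpha^{-1/2}\rho_K)\le\alpha$ for every $1\le K\le n$.*

For $K=n$, Theorem 1 gives uniform consistency although no single $f_t$ is consistently estimable and no donor need be valid on average. The next result isolates the role of normality.

**Proposition 1.** *In the setting of Theorem 1, replace Assumption 1(ii) by $E(\sum_{t\in I}\varepsilon_{it})^4\le C_0|I|^2$ for all units and intervals. With $\tau=1$ and the correction (3) omitted,*
$$E|\hat\beta_K-\bar\beta|\le C\sqrt{K/n}.$$
*Conversely, some known error law in this class has $\mathcal R\ge c\sqrt{K/n}$. When $K=n$, those errors can be taken independent and identically distributed with a smooth symmetric density.*

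This moment condition allows serial and cross-sectional dependence. Under it, uniform consistency is possible exactly when $K=o(n)$.

## 4 Methodology for the large-$N$ setting

### 4.1 Identification

The constants in Theorem 1 grow with $N$, so a different construction is needed to obtain the factor $s/N$.

**Assumption 5 (Sparsity at each date).** $s\le c_0N$, where $c_0=(64rC_0^3)^{-1}$.

Put $G=\lfloor N/(4rC_0^3)\rfloor$, so that $G\ge16s$ and $G\asymp N$. Lemma S.4 constructs $2G$ disjoint groups of $r$ donors, with bounded weights satisfying $\sum_{i\in g}w_{gi}\hat\lambda_i=\hat\lambda_0$ in each group $g$. We divide them into two pools of $G$ groups. Each group supplies a synthetic control
$$
Z_{gI}=\sum_{t\in I}\sum_{i\in g}w_{gi}Y_{it}.
$$
Call $g$ *exposed in $I$* if it meets the interference set of an episode that intersects $I$. Every unexposed group has $EZ_{gI}=\Theta_I+O(\delta|I|)$. A median of these means thus identifies $\Theta_I$, up to first-stage error, whenever most groups are unexposed.

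Correcting all coordinates of a median at the same scale would inflate its variance exponentially in their number. We therefore use a statistic that usually depends on only its first few arguments. For $h>0$ and $x\in\mathbb R^m$, let $V_1=x_1$, and let $V_p$ be the point nearest to $V_{p-1}$ in
$$
[\operatorname{med}(x_1,\dots,x_p)-hp^2,\ \operatorname{med}(x_1,\dots,x_p)+hp^2]. \tag{4}
$$
Even-sample medians are midpoints. We call $V(x;h)=V_m$ the *clipped running median*. It is odd, coordinatewise nondecreasing and translation equivariant. The last two properties make it 1-Lipschitz in the maximum norm.

### 4.2 Estimation

Keep the intervals and tuning sequences of Section 3. Set $m=\min\{G,\lceil12\log(NK)\rceil\}$ and $B=\lfloor G/m\rfloor$.

- **Step 1.** Permute the two pools independently at random, and cut $B$ disjoint lists of length $m$ from each. Pair them to form $B$ batches, each with one list from each pool.
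- **Step 2.** Within a batch, assign the first list to even generations and the second to odd generations. For $I$ in generation $j$ with list $(g_1,\dots,g_m)$, let $V_I=V(Z_{g_1I},\dots,Z_{g_mI};h_j)$. Give $Z_{g_pI}$ the scale $ph_j$.
- **Step 3.** For each batch, compute
$$
\sum_{I\text{ root}}V_I^\sharp+\sum_j\ \sum_{I\text{ split in generation }j}\{\eta_j(V_{I'}+V_{I''}-V_I)\}^\sharp.
$$
- **Step 4.** Let $\hat\Theta$ be the average over batches, and set $\hat\beta=\bar Y_0-\hat\Theta/n$.

Alternating the pools makes the $3m$ arguments of each correction independent. Because $\sum_pp^{-2}$ converges, the scales $ph_j$ keep the exponential cost of (3) independent of $m$. The procedure does not use $s$. Define
$$
\Gamma=\frac sN\sqrt{\frac K{\log(NK)}}.
$$

**Theorem 2.** *Under Assumptions 1–3 and 5, there is an event $\mathcal E$, determined by the random lists and the interference pattern, such that $P(\mathcal E)\ge1-N^{-2}$ and*
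$$
E\left[\sqrt n\,|\hat\beta-\bar\beta-\bar\varepsilon_0|\,\mathbb 1_{\mathcal E}\right]\le C\left(\Gamma+\frac sN+N^{-1/10}+\sqrt n\,\delta\right).
$$
*The constant does not depend on $N,s,K$ or $n$.*

## 5 Optimality and statistical inference

One lower bound covers both regimes.

**Theorem 3.** *Under Assumptions 1 and 2, even if the loadings, variances and episode boundaries are known,*
$$
\mathcal R\ge c\,n^{-1/2}(1+\Gamma).
$$
*If $K\ge1600$, every estimator also satisfies $\sup P(\sqrt n\,|\hat\beta-\bar\beta-\bar\varepsilon_0|\ge c\Gamma)\ge1/3$, where the supremum is over admissible factors and effects. The constant does not depend on $N,s,K$ or $n$.*

Together with Markov's inequality, Theorems 1–3 give $\mathcal R\asymp n^{-1/2}(1+\Gamma)$ in both regimes. In particular, knowing the dates at which the interference moves does not improve the rate.

An oracle that knows every $\lambda_0^\top f_t$ estimates $\bar\beta$ with error $\bar\varepsilon_0$. The following result says exactly when the oracle can be matched.

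**Corollary 1.** *Suppose Assumptions 1–3 hold, $N\to\infty$, $s=o(N)$ and $\sqrt n\,\delta\to0$. An estimator with $\hat\beta-\bar\beta=\bar\varepsilon_0+o_p(n^{-1/2})$, uniformly over admissible factors and effects, exists if and only if*
$$
s\sqrt K=o\big(N\sqrt{\log N}\big).
$$
*In that case the estimator of Section 4.2 has this property, and $\hat\beta\pm z_{1-\alpha/2}\hat\sigma_0/\sqrt n$ has uniform asymptotic coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

For comparison, the $\ell_1$ condition of He et al. covers moving interference when the effects are uniformly bounded and $s=o(N/\sqrt n)$. Under our error and first-stage assumptions, Corollary 1 removes the bound on the effects and enlarges the allowance for $s$ by the factor $(n\log N/K)^{1/2}$.

## 6 Discussion

The valid controls need not stay the same. Movement adds an error of order $(s/N)\sqrt{K/n}$, reduced under Gaussian errors by the factor $\{\log(NK)\}^{1/2}$, whatever the size of the effects.

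The results have several limits. They require stronger error and first-stage assumptions than those of He et al., although Proposition 1 shows that some distributional restriction is necessary for the logarithmic gain. We have not determined the rate uniformly in $N$ for $c_0N<s<N/2$. The large-$N$ estimator needs an upper bound on $K$, for which $n$ is always valid. Finally, the constants are not optimized, and we have not studied numerical performance.

---

# Supplementary Material

## A Lemmas common to both settings

### A.1 The kernel and the correction

**Lemma S.1.** *There are an even probability density $\kappa$ with finite 34th moment and an absolute constant $A$ such that $\mathcal F\kappa$ is supported in $[-1,1]$ and*
$$
|\kappa_z-\kappa|\le(e^{A|z|}-1)\kappa\qquad\text{for all }z\in\mathbb R.
$$

*Proof.* Take a nonzero real even Schwartz function $\psi_0$ whose Fourier transform is supported in $[-1/2,1/2]$. Let $w(x)=(1+|x|)^{-40}$, and normalize $\psi_0^2*w$ to a density $\kappa$. Since
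$$
(1+|y|)^{-40}w(x)\le w(x-y)\le(1+|y|)^{40}w(x),
$$
we have $cw\le\kappa\le Cw$, which gives the moment bound.

Choose a Schwartz function $\psi$ with $\mathcal F\psi(\xi)=-\xi^2$ on $[-1,1]$. The same inequality gives $|\psi|*\kappa\le A\kappa$ for some $A$. Since $\kappa^{(2p)}=\psi^{*p}*\kappa$, induction yields $|\kappa^{(2p)}|\le A^p\kappa$. The series $\sum_{p\ge0}(-z/2)^p\kappa^{(2p)}/p!$ therefore converges uniformly and in $L^1$. It has the Fourier transform of $\kappa_z$, and bounding its terms proves the claim. ∎

**Lemma S.2.** *In (3), suppose $\operatorname{Var}(X_p)=v_p$ and $A|\hat v_p-v_p|/\gamma_p^2\le\log2$ for every $p$.*

*(i) We have $EF^\sharp=EF\{(EX_p+\gamma_pU_p)_p\}$, where the $U_p$ are independent with even probability densities $\kappa_{(\hat v_p-v_p)/\gamma_p^2}\le2\kappa$.*

*(ii) Let $M=\exp(A\sum_p\hat v_p/\gamma_p^2)$. For every constant $x$,*
$$
\operatorname{Var}(F^\sharp)\le M^2E\big[F\{(X_p+\gamma_pU_p^*)_p\}-x\big]^2,
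$$
*where the $U_p^*$ have density $\kappa$ and are independent of each other and of $X$.*

*Proof.* Every $\kappa_z$ is even and integrates to one. Its convolution with the $\mathcal N(0,t)$ law is $\kappa_{z-t}$. Part (i) follows from Fubini's theorem, since Lemma S.1 gives $0\le\kappa_z\le2\kappa$ when $A|z|\le\log2$. For (ii), subtract $x$ inside (3), use $|\kappa_z|\le e^{A|z|}\kappa$, and apply Jensen's inequality. ∎

In both procedures, Assumption 3 gives
$$
|\hat v_p-v_p|/\gamma_p^2\le C'\tau^2/\log(Nn)\le C'c_*,\qquad \sum_p\hat v_p/\gamma_p^2\le C'\tau^2,
$$
with $C'$ independent of $c_*$. In Section 4, $C'$ is also independent of $N$, because the weights are bounded and $\sum_p p^{-2}<\infty$. We fix $c_*$ so small that Lemma S.2 applies and
$$
M\le(NK)^{1/20}. \tag{S.1}
$$
Below, $M$ denotes this common upper bound.

### A.2 Elementary bounds

We have $c_*\le\tau^2\le K$ and $\delta\le C_0n^{-1/2}$. The definitions then give
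$$
h_j=2^{-j/2}h_0,\quad a_j=2^{-j/4}h_0,\quad Kh_0=\frac{\sqrt{2nK}}\tau,\quad h_j\le C\sqrt{\ell_j},\quad\delta\ell_j\le Ch_j, \tag{S.2}
$$
and
$$
K\ell_j+K2^j\ell_j^4/a_j^6=2n(2^{-j}+\tau^62^{-3j/2})\le C\tau^6n2^{-j}. \tag{S.3}
$$
The function $\eta_j$ is odd, is 1-Lipschitz, and vanishes on $[-a_j,a_j]$. It satisfies
$$
|\eta_j(x)-x|\le a_j,\qquad|\eta_j(x)|\le\frac{x^4}{a_j^3},\qquad|\eta_j(x)-\eta_j(y)|\le|x-y|\frac{x^4+y^4}{a_j^4}. \tag{S.4}
$$

## B Fixed-$N$ setting: proofs of the upper bounds

### B.1 A lemma on exact fit

**Lemma S.3.** *Under Assumptions 3 and 4, $D$ is $C_0^2$-Lipschitz, and $D(\hat\Lambda f^*+b)=\hat\lambda_0^\top f^*$ for every $s$-sparse $b$.*

*Proof.* Let $y=\hat\Lambda f^*+b$, and let $S^*$ be the support of $b$. For any $f$ and $|S|\le s$,
$$
C_0^2\|(y-\hat\Lambda f)_{S^c}\|\ge C_0^2\|\hat\Lambda_{(S\cup S^*)^c}(f^*-f)\|\ge C_0\|f^*-f\|\ge\hat\lambda_0^\top(f^*-f).
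$$
Thus $D(y)\ge\hat\lambda_0^\top f^*$, and the choice $(f^*,S^*)$ gives equality. An infimum of $C_0^2$-Lipschitz functions that is finite at one point is finite everywhere and $C_0^2$-Lipschitz. ∎

### B.2 Proof of Theorem 1

Write $F_j(x,y)=\eta_j\{D(x)+D(y)-D(x+y)\}$. For a split interval $I$ in generation $j$, put $\boldsymbol\mu=(\boldsymbol\mu_{I'},\boldsymbol\mu_{I''})$. Lemma S.3 and (S.4) give, for every $z\in\mathbb R^{2N}$,
$$
|F_j(\boldsymbol\mu+z)-\eta_j(\Delta_I)|\le C\|z\|,\qquad
|F_j(\boldsymbol\mu+z)|\le C\|z\|^4/a_j^3\ \text{ if }\Delta_I=0. \tag{S.5}
$$
The mean of $(\mathbf Y_{I'},\mathbf Y_{I''})$ differs from $\boldsymbol\mu$ by at most $C\delta\ell_j\le Ch_j$. The corresponding bound holds for each root.

*Bias.* By Lemma S.2(i), $EF_j^\sharp=EF_j(\boldsymbol\mu+z)$ for a random $z$ with $\|z\|_{L^4}\le Ch_j$. Apply the first bound in (S.5) to the fewer than $K$ intervals with $\Delta_I\ne0$, and the second to the rest. This gives
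$$
\sum_{I\text{ in generation }j}|EF_j^\sharp-\Delta_I|\le K(a_j+Ch_j)+CK2^jh_j^4/a_j^3\le CKh_02^{-j/4}.
$$
Each root has bias at most $Ch_0$. Summing and using (2) yields
$$|E\hat\Theta-\Theta|\le C\sqrt{nK}/\tau.$$
Since $\min\{K,\log(NK)\}\ge\log(eK)$, this is at most $Cn\rho_K$.

*Variance.* Apply Lemma S.2(ii) with $x=\eta_j(\Delta_I)$. The perturbation $z$ now includes the observation noise and has $\|z\|_{L^8}\le C\sqrt{\ell_j}$. Terms within a generation use disjoint dates and are independent. By (S.5) and (S.3), their sum has variance at most
$$
CM^2(K\ell_j+K2^j\ell_j^4/a_j^6)\le CM^2\tau^6n2^{-j}.
$$
The sum over roots has variance at most $CM^2n$. Adding standard deviations and using (S.1),
$$
\operatorname{sd}(\hat\Theta)\le CM\tau^3\sqrt n\le CK^{1/4}\sqrt n.
$$
Part (i) now follows from (1), since $\delta\le C_0\rho_K$.

*Adaptation.* Let $\mathcal K$ consist of $n$ and the powers $1,2,4,\dots$ below $n$. For $k\in\mathcal K$, define
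$$J_k=[\hat\beta_k-x\rho_k,\ \hat\beta_k+x\rho_k].$$
Assumption 2 holds with $k$ in place of $K$ whenever $k\ge K$. For $x$ above a constant, part (i) and Chebyshev's inequality give
$$
P(\bar\beta\notin J_k\text{ for some }k\ge K)\le Cx^{-2}\sum_{k\in\mathcal K}k^{-1/2}\log(ek)\le Cx^{-2}.
$$
Choose $x=C\alpha^{-1/2}$ to make this at most $\alpha$. Let $\hat k$ be the smallest element of $\mathcal K$ for which $\bigcap_{k\ge\hat k}J_k$ is nonempty, and let $\hat\beta$ be the midpoint of that intersection.

Let $k_*\le2K$ be the smallest grid point that is at least $K$. With probability at least $1-\alpha$, we have $\hat k\le k_*$, and both $\hat\beta$ and $\bar\beta$ lie in $J_{k_*}$. Then $|\hat\beta-\bar\beta|\le2x\rho_{k_*}\le3x\rho_K$. ∎

### B.3 Proof of the upper bound in Proposition 1

With $\tau=1$, the actual perturbation $z=(\mathbf Y_{I'},\mathbf Y_{I''})-\boldsymbol\mu$ satisfies $\|z\|_{L^4}\le Ch_j$. The calculation used for the bias above now bounds $\sum_IE|F_j(\boldsymbol\mu+z)-\Delta_I|$ by $CKh_02^{-j/4}$ in generation $j$. The roots contribute at most $CKh_0$. Hence $E|\hat\Theta-\Theta|\le C\sqrt{nK}$, and (1) completes the proof. The converse is proved in Section D.2. ∎

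## C Large-$N$ setting: proof of the upper bound

### C.1 Three lemmas

**Lemma S.4.** *Under Assumption 3, there are $2G$ disjoint groups of $r$ donors and weights $|w_{gi}|\le C$ such that $\sum_{i\in g}w_{gi}\hat\lambda_i=\hat\lambda_0$ for every group.*

*Proof.* Select donors one at a time. While at most $2rG\le N/(2C_0^3)$ have been selected, the remaining donors satisfy $\sum\hat\lambda_i\hat\lambda_i^\top\succeq N(2C_0)^{-1}I_r$. For any unit vector $u$, one of them therefore has $|u^\top\hat\lambda_i|\ge(2C_0)^{-1/2}$. Take $u$ orthogonal to the loadings already in the current group, and add such a donor. Each completed group has a loading matrix with bounded entries and absolute determinant at least $(2C_0)^{-r/2}$. Its inverse is bounded, which gives the weights. ∎

For a set of positions $\mathcal X\subset\{1,\dots,m\}$, define
$$
q=\min\mathcal X,\qquad L=1+\max\{1\le p\le m:|\mathcal X\cap[1,p]|\ge p/2\},
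$$
with $\min\emptyset=\infty$ and $\max\emptyset=0$.

**Lemma S.5.** *Let $|\mathcal X|<m/2$, and let $b\in\mathbb R^m$ vanish outside $\mathcal X$. Let $U_1,\dots,U_m$ be independent with even densities bounded by $2\kappa$. Put*
$$W=V\{(b_p+hpU_p)_p;h\},\qquad W^0=V\{(hpU_p)_p;h\}.$$
*Then $W^0$ is symmetric about zero, and*
$$
\|W\|_{L^8}+\|W^0\|_{L^8}\le ChL^2,\qquad\|W-W^0\|_{L^8}\le ChL^4/q^2.
$$

*Proof.* Symmetry follows because $V$ is odd. Let $R$ be the maximum of $1$ and those values $2|U_p|$ that exceed $p$. Then
$$
ER^{32}\le1+\sum_pp^{-2}E(2|U_p|)^{34}\le C.
$$
Put $Q=\lceil\max(L,R)\rceil\le2LR$. For $L\le p\le m$, a strict majority of the first $p$ positions lie outside $\mathcal X$. Since $2|U_i|\le\max(i,Q)$, the median of the first $p$ arguments has absolute value at most $hp\max(p,Q)/2$.

We have $L\le m$, so this applies at $p_0=\min(Q,m)$ and gives $|V_{p_0}|\le2hQ^2$. For $p_0<p\le m$, the interval (4) contains $[-hp^2/2,hp^2/2]$. Hence $|V_p|\le|V_{p-1}|$, and $V_p=V_{p-1}$ once $p>2Q$. It follows that
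$$|W|\le2hQ^2,\qquad W=V_{\min(2Q,m)}.$$
The same argument applies to $W^0$ with the same $Q$. Thus $W=W^0$ if $q>2Q$, and in every case $|W-W^0|\le16hQ^4/q^2$. Taking norms proves the lemma. ∎

We use the following inequality of Hoeffding (1963). In a sample of size $k$ drawn without replacement, the proportion of marked items exceeds the population proportion by $x>0$ or more with probability at most $e^{-2kx^2}$.

**Lemma S.6.** *Draw a random list from a pool in which a fraction at most $\epsilon\le1/8$ is marked, and let $\mathcal X$ be its marked positions. For each fixed $d$,*
$$EL^d\le C_d,\qquad E(L^d/q^2)\le C_d\epsilon.$$

*Proof.* Hoeffding's inequality gives $P(|\mathcal X\cap[1,k]|\ge k/2)\le Ce^{-cu}$ with $u=k$. The same bound holds conditionally on $p\in\mathcal X$, since this fixes one position and the others are sampled from a pool with marked fraction at most $1/8$. Summing over $k$ shows that $L$ has an exponential tail in both cases. Therefore
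$$
E(L^d/q^2)\le\sum_pp^{-2}P(p\in\mathcal X)E(L^d\mid p\in\mathcal X)\le C_d\epsilon.\qquad∎
$$

### C.2 Proof of Theorem 2

*Light and heavy intervals.* Let $\epsilon=s/G\le1/16$. Let $k_I$ be the number of episode boundaries interior to $I$, and put $\epsilon_I=(1+k_I)\epsilon$. At most a fraction $\epsilon_I$ of either pool is exposed in $I$. Call $I$ *light* if $\epsilon_I\le1/8$, and *heavy* otherwise. Single dates and children of light intervals are light.

A heavy interval has $k_I\ge1/(16\epsilon)$, so each generation has at most $16\epsilon K\le K$ heavy intervals. Let $\mathcal L$ consist of the light roots and the light children of heavy intervals. These intervals partition the dates. Within generation $j$,
$$
\sum_I\epsilon_I\le2\epsilon K2^j,\qquad\sum_{I\in\mathcal L}\epsilon_I\le4\epsilon K. \tag{S.6}
$$
The first bound uses $\sum_Ik_I<K$ and implies the second for $j=0$. For $j\ge1$, the second sum has at most $32\epsilon K$ terms, each at most $1/8$.

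Let $\mathcal E$ be the event that, for every light $I$ and every list, fewer than half the listed groups are exposed in $I$. This event is certain if $m=G$. Otherwise, the exposed set depends only on the first and last episodes meeting $I$, so there are at most $K^2$ such sets. There are at most $N$ lists. Hoeffding's inequality gives
$$
P(\mathcal E^c)\le NK^2e^{-m/4}\le N^{-2}.
$$

*Conditional bias.* Fix lists in $\mathcal E$ and consider one batch. For $I$ in generation $j$, let
$$\tilde V_I=V\{(EZ_{g_pI}+ph_jU_{pI})_p;h_j\},$$
where the $U_{pI}$ are independent with the densities in Lemma S.2(i). The law of $\tilde V_I$ is the same in every term in which $I$ appears. Put $\tilde d_I=\tilde V_{I'}+\tilde V_{I''}-\tilde V_I$.

By Lemma S.2(i), the conditional bias of the batch is the expectation of $\sum_{\text{roots}}\tilde V_I+\sum_I\eta_j(\tilde d_I)-\Theta$. Here and below $j$ denotes the generation of $I$. Telescoping over heavy intervals rewrites this quantity as
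$$
\sum_{I\text{ heavy}}\{\eta_j(\tilde d_I)-\tilde d_I\}+\sum_{I\in\mathcal L}(\tilde V_I-\Theta_I)+\sum_{I\text{ light, split}}\eta_j(\tilde d_I). \tag{S.7}
$$
By (S.4), the first sum has absolute value at most $\sum_j16\epsilon Ka_j\le C\epsilon Kh_0$.

For a light $I$, mark the groups exposed in $I$ in both lists. Let $L_I$ be the larger of the two values of $L$, and $q_I$ the smaller of the two values of $q$. Before conditioning, the two lists are independent, so Lemma S.6 gives
$$
EL_I^d\le C_d,\qquad E(L_I^d/q_I^2)\le C_d\epsilon_I. \tag{S.8}
$$
We have $EZ_{gI}=\Theta_I+b_{gI}+O(\delta|I|)$, with $b_{gI}=0$ for unexposed groups. Translation equivariance and the Lipschitz property give
$$\tilde V_I-\Theta_I=W_I+O(\delta|I|),$$
where $W_I$ and its counterpart $W_I^0$ are as in Lemma S.5. Since $EW_I^0=0$, conditionally on the lists,
$$
|E(\tilde V_I-\Theta_I)|\le Ch_jL_I^4/q_I^2+C\delta|I|.
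$$
Multiply by $\mathbb 1_{\mathcal E}$ and average over the lists. By (S.6) and (S.8), the second sum in (S.7) contributes at most $C(\epsilon Kh_0+n\delta)$.

For a light split interval, put $d_I^0=W_{I'}^0+W_{I''}^0-W_I^0$. This variable is symmetric, so $E\eta_j(d_I^0)=0$. Every group exposed in a child is exposed in $I$. Lemma S.5, additivity of $\Theta_I$, and (S.2) therefore give
$$
\|\tilde d_I\|_{L^8}+\|d_I^0\|_{L^8}\le Ch_jL_I^2,\qquad
\|\tilde d_I-d_I^0\|_{L^2}\le C(h_jL_I^4/q_I^2+\delta|I|).
$$
Apply the last inequality of (S.4) and the Cauchy–Schwarz inequality. Since $(h_j/a_j)^4=2^{-j}$, we obtain
$$
|E\eta_j(\tilde d_I)|\le C2^{-j}L_I^8(h_jL_I^4/q_I^2+\delta|I|).
$$
After averaging over the lists, the third sum in (S.7) contributes at most
$$
C\sum_j2^{-j}(\epsilon K2^jh_j+n\delta)\le C(\epsilon Kh_0+n\delta).
$$
Averaging over batches now gives
$$
E\big[\,|E(\hat\Theta\mid\text{lists})-\Theta|\,\mathbb 1_{\mathcal E}\big]\le C(\epsilon\sqrt{nK}/\tau+n\delta). \tag{S.9}
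$$

*Conditional variance.* Again fix lists in $\mathcal E$, and apply Lemma S.2(ii) to a term of generation $j$. Let $z$ be the deviation of its arguments from the values $\Theta_J+b_{gJ}$, for $J\in\{I,I',I''\}$. There are at most $3m$ coordinates, each with $L^8$ norm at most $Cm\sqrt{\ell_j}$. Hence $\|z\|_\infty$ has $L^8$ norm at most $Cm^2\sqrt{\ell_j}$.

Every term is 3-Lipschitz in the maximum norm. Each corrected root or heavy term thus has variance at most $CM^2m^4\ell_j$.

For a light $I$, fewer than half of each list is exposed. The last interval in (4) then places each of the three clipped medians within $\|z\|_\infty+h_jm^2$ of its target $\Theta_J$. By (S.4), the thresholded term is at most $C(\|z\|_\infty+h_jm^2)^4/a_j^3$ in absolute value. Its corrected version has variance at most $CM^2m^{16}\ell_j^4/a_j^6$.

Terms within a generation are independent. Using (S.3) and adding standard deviations across generations, one batch has standard deviation at most $CMm^8\tau^3\sqrt n$. The batches use disjoint donors, and $B\ge G/(2m)$. Both $m$ and $\tau^2$ are at most $C\log(NK)$, so (S.1) gives
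$$
\operatorname{sd}(\hat\Theta\mid\text{lists})\le CMm^9\tau^3\sqrt{n/N}\le C(NK)^{1/10}\sqrt{n/N}. \tag{S.10}
$$

*Conclusion.* The definition of $\tau$ gives $\epsilon\sqrt K/\tau\le C(\Gamma+s/N)$. If $K\le N^3$, then $(NK)^{1/10}N^{-1/2}\le N^{-1/10}$. If $K>N^3$, then
$$
\Gamma\ge K^{1/6}(2\log K)^{-1/2}\ge cK^{1/10}\ge c(NK)^{1/10}N^{-1/2}. \tag{S.11}
$$
Combining (1), (S.9) and (S.10) proves the theorem. ∎

## D Proofs of the lower bounds and Corollary 1

### D.1 Proof of Theorem 3

Comparing $\beta_{0t}\equiv0$ with $\beta_{0t}\equiv\sigma_0/\sqrt n$, with everything else fixed, gives $\mathcal R\ge cn^{-1/2}$. This suffices when $K<1600$, because $\Gamma$ is then bounded. Assume from now on that $K\ge1600$.

*A submodel.* Let $\ell=\lfloor n/K\rfloor\ge n/(2K)$, and divide the first $K\ell$ dates into $K$ blocks of length $\ell$. On block $k$, set
$$
f_t=\frac{x_k}{\sqrt\ell}\frac{\lambda_0}{\|\lambda_0\|},\qquad\beta_{it}=\frac{\sigma_ib_{ki}}{\sqrt\ell}\quad(i\ge1),\qquad\beta_{0t}=-\lambda_0^\top f_t,
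$$
where $x_k\in\mathbb R$ and $b_k\in\mathbb R^N$ is $s$-sparse. Any remaining dates have zero factors and effects and join the last episode.

The treated outcome is then pure noise. The standardized block sums of the donors are sufficient and independent, with laws
$$
\mathcal N(x_kv+b_k,I_N),\qquad v_i=\frac{\lambda_i^\top\lambda_0}{\sigma_i\|\lambda_0\|}.
$$
Assumption 1 gives $\|v\|_\infty\le C_0^2$ and $\|v\|^2\ge NC_0^{-3}$, so $\|v\|_1\asymp N$. The estimand is
$$
\bar\beta=-\|\lambda_0\|\frac{\sqrt\ell}n\sum_kx_k. \tag{S.12}
$$

*One affected donor.* Fix a real even Schwartz function $\chi$ with $\mathcal F\chi=1$ on $[-1,1]$. For $\omega\ge1$, put $\chi_\omega(x)=\omega\chi(\omega x)$ and $\theta=2/(\omega\int|\chi'|)$. The positive and negative parts $\nu_+$ and $\nu_-$ of $-\theta\chi_\omega'$ are probability densities. Writing $\phi$ for the standard normal density, we have
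$$
\int|(\nu_+-\nu_-)*\phi+\theta\phi'|=\theta\int|\phi'-\chi_\omega*\phi'|\le Ce^{-\omega^2/4}. \tag{S.13}
$$
To verify the inequality, let $g=\phi'-\chi_\omega*\phi'$. Both $\mathcal Fg$ and its derivative vanish on $(-\omega,\omega)$ and are bounded by $C(1+\xi^2)e^{-\xi^2/2}$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\Big(\int|g|\Big)^2\le C\int\{|\mathcal Fg|^2+|(\mathcal Fg)'|^2\},$$
from which (S.13) follows.

Let $\pi_\pm$ be the law of $\operatorname{sgn}(v_i)\zeta e_i$. Here $e_i$ is the $i$th coordinate vector, $i$ is drawn with probability $|v_i|/\|v\|_1$, and $\zeta\sim\nu_\pm$ independently. Let $\phi_N$ be the standard normal density on $\mathbb R^N$, and write $\partial_v=\sum_iv_i\partial_i$. Applying (S.13) in each coordinate gives
$$
(\pi_+-\pi_-)*\phi_N=-\frac\theta{\|v\|_1}\partial_v\phi_N+O(e^{-\omega^2/4}), \tag{S.14}
$$
where remainders are measured in $L^1(\mathbb R^N)$.

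*Two priors with at most $s$ affected donors.* Define
$$
\bar\pi=\frac1s\sum_{k=0}^{s-1}\pi_+^{*k}*\pi_-^{*(s-1-k)},\qquad H=\bar\pi*\phi_N,\qquad a=\frac{s\theta}{2\|v\|_1}.
$$
The probability measures $\pi_\pm^{*s}$ and $\bar\pi$ are supported on $s$-sparse vectors, and
$$\pi_+^{*s}-\pi_-^{*s}=s\bar\pi*(\pi_+-\pi_-).$$
Let $\varrho$ be the law of $xv$ for $x$ uniform on $[-a,a]$. The fundamental theorem of calculus gives $\varrho*\partial_vH=\{H(\cdot+av)-H(\cdot-av)\}/(2a)$. Together with (S.14), this yields
$$
\varrho*(\pi_+^{*s}-\pi_-^{*s})*\phi_N=H(\cdot-av)-H(\cdot+av)+O(se^{-\omega^2/4}). \tag{S.15}
$$

Define the prior $\Pi_\pm$ on $(x,b)$ as the equal mixture of two components:

- $x$ is uniform on $[-a,a]$, and $b\sim\pi_\pm^{*s}$ independently;
- $x=\mp a$, and $b\sim\bar\pi$.

The resulting density of a standardized block sum is
$$
\tfrac12\,\varrho*\pi_\pm^{*s}*\phi_N+\tfrac12H(\cdot\pm av).
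$$
By (S.15), these two densities differ by at most $Cse^{-\omega^2/4}$ in $L^1$.

*Testing.* Draw the $K$ blocks independently from $\Pi_+$, or independently from $\Pi_-$. Take $\omega^2=C_1\log(NK)$ with $C_1$ large. The two data distributions then have total variation distance at most $CKse^{-\omega^2/4}\le0.01$. Moreover, $a\asymp s/\{N\sqrt{\log(NK)}\}$ and $a\le C_0$, so every draw satisfies Assumptions 1 and 2.

Under $\Pi_\pm$ we have $Ex=\mp a/2$ and $|x|\le a$. By Chebyshev's inequality, $K^{-1}\sum_kx_k$ is within $a/4$ of its mean with probability at least $1-16/K\ge0.99$. By (S.12), with that probability $\bar\beta\ge d$ under $\Pi_+$ and $\bar\beta\le-d$ under $\Pi_-$, where
$$
d=\|\lambda_0\|K\sqrt\ell\,a/(4n)\ge c\,\Gamma n^{-1/2}.
$$
Use the sign of any estimator as a test between the priors. Its two error probabilities sum to at least $0.99$, so
$$\sup P(|\hat\beta-\bar\beta|\ge d)\ge(0.99-0.02)/2>1/3.$$
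Together with $\mathcal R\ge cn^{-1/2}$, this proves the first assertion. In the submodel, $\bar\varepsilon_0=\bar Y_0$ is observed. Applying the same argument to $\hat\beta-\bar Y_0$ proves the second. ∎

### D.2 Proof of the lower bound in Proposition 1

For $K<1600$, use independent Gaussian errors of small constant variance and the two-point argument above.

For $K\ge1600$, set $\varepsilon_{it}=\sigma\ell^{-1/2}U_{ik}$ on block $k$, where the $U_{ik}$ are independent with density $\kappa$. Set the errors to zero on the remaining dates. If an interval $I$ has $n_k\le\ell$ dates in block $k$, then
$$
E\Big(\sum_{t\in I}\varepsilon_{it}\Big)^4\le C\sigma^4\Big(\sum_kn_k^2/\ell\Big)^2\le C\sigma^4|I|^2.
$$
The moment condition therefore holds for a small constant $\sigma$. When $K=n$, the errors are independent and identically distributed.

Repeat Section D.1 with $\sigma_i=\sigma$ and with $\kappa$ in place of $\phi$. The block sums now determine the data. Since $\chi_\omega*\kappa=\kappa$ for every $\omega\ge1$, the remainder in (S.13) is zero, and the two priors give identical data distributions. Choose $\omega$ to be a constant large enough that $a\le C_0$. Then $a\asymp s/N$, and the testing argument gives $\mathcal R\ge c(s/N)\sqrt{K/n}$. For fixed $N$, this is the stated bound. ∎

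### D.3 Proof of Corollary 1

The stated condition implies $\Gamma\to0$. Conversely, if $\Gamma\to0$, then (S.11) forces $K\le N^3$ eventually. In that case $\log(NK)\le4\log N$, and the stated condition follows. The two conditions are thus equivalent.

If $\Gamma\to0$, Theorem 2 gives the uniform expansion. Coverage follows from $\sqrt n\,\bar\varepsilon_0\sim\mathcal N(0,\sigma_0^2)$ and $\hat\sigma_0-\sigma_0\to0$.

If $\Gamma$ stays bounded away from zero along a subsequence, then $s=o(N)$ forces $K\to\infty$ along it. The second assertion of Theorem 3 then rules out the expansion. ∎
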